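# Sharp Mean Square Error of the Markov Chain Distributed Particle Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Markov Chain Distributed Particle Filter (MCDPF), each of $N$ particles collects its weight during $k$ steps of a random walk on a sensor network. Lee and West bounded the root mean square error at a fixed time by $O(N^{-1/2}+k^{-1/2})$ for network-wide resampling. We prove the rate $O(N^{-1/2}+k^{-1})$ for positive bounded likelihoods on every connected network with at least three nodes. The result covers bipartite networks, and it also holds when each node resamples only its own particles. For a mixing signal and a likelihood bounded away from zero, the bound is uniform in time. In that setting we show that the worst-case error over models and initial placements is $N^{-1/2}+\omega+\min(1,\tau/k)$, up to constants independent of the network. Here $\omega$ is an explicit cost of resampling at the nodes, and $\tau$ is the maximal hitting time of the walk, or its mixing time if the information is spread evenly over the sensors.**

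***Index Terms*—Distributed estimation, hitting time, Markov chain, mixing time, particle filtering, uniform convergence.**

## I. Introduction

Particle filters approximate the Bayesian filtering recursion by a weighted sample [1]. With $N$ particles their root mean square error (RMSE) is of order $N^{-1/2}$ [2], uniformly in time when the signal mixes [3], [4]. In a sensor network the likelihood is a product of factors held at different nodes, and the particles may be scattered as well. A distributed filter therefore pays for weighting and resampling with local information, and one would like to know how much.

Existing analyses largely treat these two costs separately. For resampling with limited interaction and exact likelihoods, time-uniform results were obtained by Whiteley, Lee and Heine [5], Míguez and Vázquez [6], Heine and Whiteley [7] and Sen [8]. Averages of independent filters have a bias inversely proportional to the size of one filter [9], [10]. Errors caused by compression or gossip were studied in [11], [12]. Del Moral and Gerber [13] recently gave a general theory that bounds the global error in terms of the largest one-step error.

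The Markov Chain Distributed Particle Filter (MCDPF) of Lee and West [14] incurs both costs. Each particle makes $k$ random walk steps per measurement and receives a fractional likelihood from every node it visits. The best bound known to us is [15, Theorem 12], which gives an RMSE of $O(N^{-1/2}+k^{-1/2})$ with constants that depend on time. Its stated dependence on the absolute spectral gap $\delta$, at fixed $k$, is $\delta^{-1/2}e^{1/\delta}$, so it gives no information on bipartite networks. Its proof normalizes the weights over the whole network, whereas [15, Algorithm 1] resamples at each node. We call these two versions *global* and *local*.

In this paper we prove that, for both versions, the empirical measure of all the particles has RMSE at most a constant times

$$
\frac1{\sqrt N}+\omega+\min\Big(1,\frac{\tau}{k}\Big). \tag{1}
$$

On a network of $m\ge3$ nodes with stationary distribution $\Pi$, we have $\omega=1/N$ for the global version and $\omega=\sum_v\min(\Pi_v,1/N)\le m/N$ for the local one. The parameter $\tau$ is comparable to the maximal hitting time of the walk. It can be replaced by the mixing time when the log-likelihood of each node $v$ is $O(\Pi_v)$.

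At a fixed time we only need positive bounded likelihoods. If the signal mixes and the likelihood is bounded below, the constant is independent of time and of the network. For this class of models, (1) is also a lower bound on the worst-case error, on each network and for all $N$ and $k$. Thus the number of steps needed to reach the centralized rate grows as $\sqrt N$, where the bound of [15] asks for order $N$. Time uniformity was left open in [15]. So was mean square convergence to the centralized filter at fixed $N$. Under the likelihood bounds of [15], we show that this holds for the global version with a suitable coupling and can fail for the local one.

Two known ideas guide the proof. Noise in the weights of a particle filter averages out, so that only the bias of the weights persists [16]. Also, the bias caused by normalizing weights is a product of two errors [9], [10]. In the MCDPF the same walks determine the weights and the groups that resample together, and these groups may be very small. We show that the local errors are nevertheless controlled uniformly in time, and that only their products enter the network average.

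Section II develops the estimates for random walks. Section III defines the filters and the assumptions. Section IV proves the upper bounds and Section V the lower bounds. Section VI gives examples, and Section VII concludes.

## II. Random Walks on Graphs

Let $G=(V,E)$ be a connected undirected graph with $m\ge3$ nodes and no loops or multiple edges. Let $(U_j)_{j\ge0}$ be the simple random walk on $G$, with transition matrix $\mathcal A$ and stationary distribution $\Pi_v=\deg(v)/(2|E|)$. The matrix $\mathcal A$ is self-adjoint for $\langle f,g\rangle=\sum_v\Pi_vf(v)g(v)$, whose norm is written $\|\cdot\|_\Pi$. Let $\gamma=1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue. Then $\gamma\ge\delta$, and $\gamma>0$ even if $G$ is bipartite. The letters $c,C$ denote positive constants that may change from line to line. In this section they are absolute.

For $h:V\to\mathbb R$ put $\bar h=h-\Pi(h)$ and

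$$
Z_k=Z_k(h)=\frac1k\sum_{j=1}^k\bar h(U_j).
$$

Let $Dh$ be the unique solution $f$ of $(I-\mathcal A)f=\bar h$ with $\Pi(f)=0$. We use two classes of functions,

$$
\mathcal H_{\rm mix}=\{h:0\le h\le1\},\qquad \mathcal H_{\rm hit}=\{h:h\ge0,\ \Pi(h)\le1\},
$$

and for $\star\in\{\mathrm{mix},\mathrm{hit}\}$ we define

$$
\tau_\star=\max_{h\in\mathcal H_\star}\|Dh\|_\infty. \tag{2}
$$

The names are explained after Lemma 4. We will need Starr's maximal inequality.

*Theorem 1:* For every $f:V\to\mathbb R$, $\ \big\|\sup_{j\ge0}|\mathcal A^{2j}f|\big\|_\Pi\le2\|f\|_\Pi$.

*Proof:* See [17] or [18, Theorem 2.3]. ■

*Lemma 2:* Let $e_v=\mathbf 1_{\{v\}}/\Pi_v$. Then

$$
\frac14\le\frac1{2\gamma}\le\tau_{\rm mix}\le\tau_{\rm hit}=\max_v\langle e_v,De_v\rangle\le\frac1{\gamma\,\Pi_{\min}}.
$$

*Proof:* We have $\gamma\le2$. If $f$ is an eigenfunction for $\lambda_2$ with $\|f\|_\infty=1$, then $h=(1+f)/2$ lies in $\mathcal H_{\rm mix}$ and $Dh=f/(2\gamma)$. The class $\mathcal H_{\rm hit}$ contains $\mathcal H_{\rm mix}$ and is the convex hull of $0$ and the $e_v$. Hence $\tau_{\rm hit}=\max_{u,v}|\langle e_u,De_v\rangle|$. The operator $D$ is self-adjoint and positive semidefinite with norm $1/\gamma$. So the maximum is attained with $u=v$ and is at most $1/(\gamma\Pi_{\min})$. ■

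The next lemma shows that the mean of $Z_k$ is much smaller than the bound on its fluctuations.

*Lemma 3:* Let $h\in\mathcal H_\star$ and $k\ge\tau=\tau_\star$. For any initial distribution,

$$
|\mathbf EZ_k|\le 2\tau/k,\qquad \mathbf EZ_k^4\le C(\tau/k)^2.
$$

*Proof:* Let $f=Dh$ and $\xi_j=f(U_j)-\mathcal Af(U_{j-1})$. The $\xi_j$ are martingale differences bounded by $2\tau$, and

$$
kZ_k=\sum_{j=1}^k\xi_j+\mathcal Af(U_0)-\mathcal Af(U_k). \tag{3}
$$

Thus $|\mathbf E\sum_{j=1}^\ell\bar h(U_j)|\le2\tau$ for every $\ell$ and every initial distribution, which gives the first claim.

We have $|\bar h|\le2\tau$ and $|\bar h|\le\bar h+2$. Expanding the square and using the Markov property at the earlier time,

$$
\mathbf E(kZ_k)^2\le6\tau\sum_{j=1}^k\mathbf E|\bar h(U_j)|\le6\tau(2\tau+2k)\le24\tau k.
$$

By (3), $\mathbf E\sum_{j\le k}\xi_j^2\le56\tau k$ for every initial distribution. A second use of the Markov property gives

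$$
\mathbf E\Big(\sum_{j\le k}\xi_j^2\Big)^2\le2(4\tau^2+56\tau k)\sum_{j\le k}\mathbf E\xi_j^2\le C\tau^2k^2.
$$

Burkholder's inequality $\mathbf E(\sum\xi_j)^4\le C\,\mathbf E(\sum\xi_j^2)^2$ [19, Theorem 2.10] and (3) finish the proof. ■

To handle periodicity we average over two consecutive steps. That this suffices for mixing is due to Peres and Sousi [20]; see also [21]. We derive the form we need by the good set argument of Basu, Hermon and Peres [18].

*Lemma 4:* There is an absolute constant $C_1$ such that, if $\Pi(f)=0$ and $k\ge0$,

$$
\|\mathcal A^k(I+\mathcal A)f\|_\infty\le\frac{C_1\tau_{\rm mix}}{k+1}\|f\|_\infty.
$$

*Proof:* Let $\|f\|_\infty=1$ and $\tau=\tau_{\rm mix}$. The claim is trivial for $k\le8\tau$, since then $k+1\le12\tau$. Otherwise put $\ell=\lfloor k/2\rfloor\ge k/3\ge\tau$ and $g=\mathcal A^\ell(I+\mathcal A)f$. Every eigenvalue $\lambda\ne1$ satisfies

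$$
|\lambda|^\ell(1+\lambda)\le\max(2e^{-\ell\gamma},1/\ell)\le4\tau/\ell,
$$

so $\|g\|_\Pi\le4\tau/\ell$. Let $g^*=\sup_{j\ge0}|\mathcal A^jg|$. Theorem 1, applied to $g$ and $\mathcal Ag$, gives $\|g^*\|_\Pi^2\le8\|g\|_\Pi^2$. The set $S=\{g^*\le16\tau/\ell\}$ therefore has $\Pi(S)\ge1/2$.

Let $\sigma$ be the first time $j\ge1$ with $U_j\in S$. If $\sigma>\ell$ then $Z_\ell(\mathbf 1_S)\le-1/2$, so Lemma 3 gives $\Pr_u(\sigma>\ell)\le C\tau/\ell$. Since $k-\ell\ge\ell$, the strong Markov property yields

$$
|\mathcal A^k(I+\mathcal A)f(u)|=|\mathbf E_ug(U_{k-\ell})|\le16\tau/\ell+2\Pr\nolimits_u(\sigma>\ell)\le C\tau/\ell.\qquad■
$$

We can now interpret (2). The number $\langle e_v,De_v\rangle$ is the mean hitting time of $v$ from stationarity, and the mean hitting time of $v$ from $u$ is $De_v(v)-De_v(u)$ [22, Chapter 2]. So the maximal mean hitting time lies between $\tau_{\rm hit}$ and $2\tau_{\rm hit}$.

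Next let $t_L$ be the total variation mixing time, with threshold $1/4$, of the lazy walk $\mathcal L=(I+\mathcal A)/2$. Since $Dh=\frac12\sum_{j\ge0}\mathcal L^j\bar h$ and $\|\mathcal L^j\bar h\|_\infty\le2^{-\lfloor j/t_L\rfloor}$ for $h\in\mathcal H_{\rm mix}$, we have $\tau_{\rm mix}\le t_L$. Conversely, $\mathcal L^{j+1}$ is the mean of $\mathcal A^B(I+\mathcal A)/2$ with $B\sim\mathrm{Bin}(j,1/2)$, so Lemma 4 gives $t_L\le C\tau_{\rm mix}$. The standard spectral bound on $t_L$ [23, Chapter 12] then gives

$$
\tau_{\rm mix}\le C\gamma^{-1}\log m. \tag{4}
$$

Our last lemma is a converse to Lemma 3. Let $\psi(z)=z^2/(1+|z|)$, which is convex.

*Lemma 5:* For each $\star$ and each $k\ge1$ there are $h\in\mathcal H_\star$ and an initial distribution such that

$$
\mathbf EZ_k\le0,\qquad -\mathbf EZ_k+\mathbf E\psi(Z_k)\ge c\min(1,\tau_\star/k).
$$

*Proof:* Write $\tau=\tau_\star$. In stationarity $\mathbf EZ_k=0$ and $k\,\mathbf EZ_k^2=\langle\bar h,F_k(\mathcal A)\bar h\rangle$, where for $\lambda<1$

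$$
F_k(\lambda)=1+2\sum_{j=1}^{k-1}\Big(1-\frac jk\Big)\lambda^j=\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^k)}{k(1-\lambda)^2}.
$$

Treating $\lambda\le0$ and $\lambda\ge0$ separately, we find on $[-1,1-\gamma]$ that

$$
F_k(\lambda)\ge\frac{1+\lambda}2,\qquad\text{and}\qquad F_k(\lambda)\ge\frac{1+\lambda}{2(1-\lambda)}\ \text{ if }k\gamma\ge2. \tag{5}
$$

*Case $\star=\mathrm{hit}$.* Start from $\Pi$. Let $L=1/\Pi_{\min}\ge3$ and choose $u$ with $\Pi_u=1/L$. By the Cauchy–Schwarz inequality and the absence of loops,

$$
(L-1)^2=\|\bar e_u\|_\Pi^4\le\langle e_u,De_u\rangle\langle e_u,(I-\mathcal A)e_u\rangle\le\tau L.
$$

Hence $L-1\le3\tau/2$. Take $h=e_v$ with $\langle h,Dh\rangle=\tau$, and note that $\|\bar h\|_\Pi^2\le L-1$. If $k\ge4\tau$, then $k\gamma\ge2$ and (5) gives

$$
k\,\mathbf EZ_k^2\ge\langle h,Dh\rangle-\tfrac12\|\bar h\|_\Pi^2\ge\tau/4.
$$

By the Cauchy–Schwarz inequality and Lemma 3,

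$$
\mathbf E\psi(Z_k)\ge\frac{(\mathbf EZ_k^2)^2}{\mathbf E[Z_k^2(1+|Z_k|)]}\ge\frac{c\tau}k.
$$

If $k<4\tau$, choose an integer $q$ with $4\tau\le qk\le8\tau$. The variable $Z_{qk}$ is an average of $q$ variables distributed as $Z_k$. By convexity, $\mathbf E\psi(Z_k)\ge\mathbf E\psi(Z_{qk})\ge c$.

*Case $\star=\mathrm{mix}$, $\tau<6$.* Start from $\Pi$, and let $h=\mathbf 1_S$ for a uniformly random subset $S$ of $V$. The mean of $\langle\bar h,(I+\mathcal A)\bar h\rangle$ over $S$ is $\frac14(1-2\sum_v\Pi_v^2)$. Moreover,

$$
\sum_v\deg(v)^2=\sum_{\{u,v\}\in E}\big(\deg(u)+\deg(v)\big)\le|E|(|E|+1).
$$

As $|E|\ge2$, this gives $\sum_v\Pi_v^2\le3/8$. By (5), some $S$ has $\mathbf EZ_k^2\ge1/(32k)$. Since $|Z_k|\le1$, we get $\mathbf E\psi(Z_k)\ge1/(64k)\ge c\tau/k$.

*Case $\star=\mathrm{mix}$, $\tau\ge6$.* Choose $h$ and $u$ such that $f=Dh$ has $|f(u)|=\tau$. By (3),

$$
k\,\mathbf E_uZ_k=f(u)-\bar h(u)+\tfrac12\mathcal A^k\bar h(u)-\tfrac12\mathcal A^k(I+\mathcal A)f(u).
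$$

For $k\ge2C_1\tau$, Lemma 4 gives $k|\mathbf E_uZ_k|\ge\tau-\frac32-\frac\tau4\ge\tau/2$. For smaller $k$, choose $q$ with $2C_1\tau\le qk\le4C_1\tau$. By the Markov property, $\max_v|\mathbf E_vZ_k|\ge|\mathbf E_uZ_{qk}|\ge1/(8C_1)$. In both ranges, replacing $h$ by $1-h$ if necessary makes the mean negative. ■

## III. Particle Filters

### A. The Optimal Filter

The signal is a Markov chain on $\mathbb R^n$ with initial distribution $\pi_0$ and kernel $K$. The measurements at different nodes are conditionally independent given the state, and their observed values are fixed throughout. Write $\rho_{v,t}(x)$ for the likelihood at node $v$ and time $t$, and $\rho_t=\prod_v\rho_{v,t}$. Test functions $\varphi$ are bounded and Borel, and $(\mu,\varphi)=\int\varphi\,d\mu$. The optimal filter $\pi_t$ satisfies

$$
(\pi_t,\varphi)=(\pi_{t-1},Q_t\varphi),\qquad Q_t\varphi=\frac{K(\rho_t\varphi)}{z_t},\qquad z_t=(\pi_{t-1},K\rho_t).
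$$

Put $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}=I$. We call $\varphi$ *$t$-centered* if $(\pi_t,\varphi)=0$. In that case $Q_{s,t}\varphi$ is $s$-centered.

### B. The Markov Chain Distributed Particle Filter

Resampling at a node preserves the number of particles there. We may therefore attach the labels $i=1,\dots,N$ to independent random walks $(U^i_j)_{j\ge0}$, and let resampling change only the states that the labels carry. The starting nodes are independent with arbitrary distributions, which may be point masses.

The *group* $\mathcal G_t(i)$ is $\{l:U^l_{kt}=U^i_{kt}\}$ in the local version and $\{1,\dots,N\}$ in the global version. In each step of Algorithm 1, the $N$ draws are conditionally independent given all the walks and all earlier draws.

---

**Algorithm 1** MCDPF [14], [15], in labeled form

**Initialization:** draw $x_0^i\sim\mu_0^i=\pi_0$.

**Prediction at time $t$:** draw $\tilde x_t^i\sim|\mathcal G_{t-1}(i)|^{-1}\sum_{l\in\mathcal G_{t-1}(i)}K(x_{t-1}^l,\cdot)$.

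**Measurement at time $t$:** start with $w_t^i=1$. For $j=k(t-1)+1,\dots,kt$, multiply $w_t^i$ by $\rho_{v,t}(\tilde x_t^i)^{1/(k\Pi_v)}$, where $v=U_j^i$.

**Resampling at time $t$:** draw
$$x_t^i\sim\mu_t^i=\frac{\sum_{l\in\mathcal G_t(i)}w_t^l\,\delta_{\tilde x_t^l}}{\sum_{l\in\mathcal G_t(i)}w_t^l}.$$

**Output:** $\pi_{t,k}^N=N^{-1}\sum_i\delta_{x_t^i}$.

---

The local version is [15, Algorithm 1], and the global version is the recursion analyzed in [15, Theorem 12]. The Centralized Particle Filter (CPF) is the global version with $w_t^i$ replaced by $\rho_t(\tilde x_t^i)$. Define

$$
\omega=\begin{cases}1/N&\text{(global)},\\ \sum_v\min(\Pi_v,1/N)&\text{(local)}.\end{cases}
$$

In both cases $1/N\le\omega\le\min(1,m/N)$.

### C. Assumptions

We always assume that

$$
0<\rho_{v,t}\le1. \tag{A}
$$

For bounded likelihoods the upper bound is a normalization. Multiplying each $\rho_{v,t}$ by $e^{-B\Pi_v}$ multiplies every weight at time $t$ by $e^{-B}$, and so changes neither $\pi_t$ nor the algorithm. All constants below refer to the normalized likelihoods. The joint measurement density in [15] is bounded above and below. Integrating out the other measurements shows that its factors are too, so (A) covers that setting.

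Some results use further conditions, with parameters $\rho_0\in(0,1)$, an integer $r\ge1$, and $\kappa\ge1$.

- **(M)** $K^r(x,\cdot)\le\kappa K^r(x',\cdot)$ for all $x,x'$.
- **(L$_{\rm hit}$)** $\rho_t\ge\rho_0$ for all $t$.
- **(L$_{\rm mix}$)** $\rho_{v,t}\ge\rho_0^{\Pi_v}$ for all $v$ and $t$.

Condition (M) is the usual mixing condition [4]. Condition (L$_{\rm hit}$) is the lower bound used in [15], and it allows one sensor to hold all the information. The stronger condition (L$_{\rm mix}$) limits each sensor to a share proportional to its degree.

## IV. Mean Square Convergence

In this section either $\star=\mathrm{hit}$, or $\star=\mathrm{mix}$ and (L$_{\rm mix}$) holds. Unless stated otherwise, constants are absolute in the first case and depend only on $\rho_0$ in the second. Set

$$
\varepsilon=\min(1,\tau_\star/k),\qquad\eta=\omega+\varepsilon.
$$

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

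### A. Preliminaries

We first consider the weight of one particle.

*Lemma 6:* Let $w$ be the weight collected at time $t$ by a particle with a given state $x$ and a given starting node. Then

$$
|\mathbf Ew-\rho_t(x)|\le C\varepsilon,\qquad\|w-\rho_t(x)\|_4\le C\sqrt\varepsilon.
$$

*Proof:* Both $w$ and $\rho_t(x)$ lie in $(0,1]$, so we may assume $k\ge\tau_\star$. For any $b>0$ put

$$
h(v)=-\frac{\log\rho_{v,t}(x)}{b\,\Pi_v},\qquad\vartheta(z)=e^{-b(\Pi(h)+z)}.
$$

Then $w=\vartheta(Z_k(h))$, $\rho_t(x)=\vartheta(0)$ and $Z_k(h)\ge-\Pi(h)$. By Lemma 3 it suffices to choose $b$ so that $h\in\mathcal H_\star$, $|\vartheta'(0)|\le C$, and for all $z\ge-\Pi(h)$,

$$
|\vartheta(z)-\vartheta(0)|\le C|z|,\qquad|\vartheta(z)-\vartheta(0)-\vartheta'(0)z|\le Cz^2. \tag{6}
$$

For $\star=\mathrm{mix}$ take $b=\log(1/\rho_0)$. Then $|\vartheta'|\le b$ and $|\vartheta''|\le b^2$ on this range.

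For $\star=\mathrm{hit}$ take $b=-\log\rho_t(x)$; if this is zero, then $w=\rho_t(x)=1$ and there is nothing to prove. Now $\Pi(h)=1$. On $|z|\le1/2$ the first two derivatives are bounded by $be^{-b/2}$ and $b^2e^{-b/2}$, hence uniformly in $b$. For $|z|>1/2$, (6) follows from $0\le\vartheta\le1$ and $|\vartheta'(0)|\le1$. ■

Next we bound the number $R_t$ of groups at time $t$.

*Lemma 7:* For every $t\ge1$, $\ \|R_t\|_2\le CN\eta$.

*Proof:* In the global version $R_t=1=N\omega$. In the local version let $S=\{v:\Pi_v<1/N\}$, so that $\omega=\Pi(S)+|V\setminus S|/N$. By Lemma 4,

$$
\Pr(U^i_{kt}\in S)\le\|\mathcal A^{kt}(I+\mathcal A)\mathbf 1_S\|_\infty\le2\Pi(S)+C_1\tau_{\rm mix}/k.
$$

The number $X$ of particles in $S$ is thus a sum of independent indicators with $\mathbf EX\le CN\eta$, and $\|X\|_2\le2\mathbf EX+1$. Finally, $R_t\le|V\setminus S|+X$ and $N\omega\ge1$. ■

We collect quantities indexed by particles into vectors in $\mathbb R^N$. Products, quotients and inequalities between vectors are entrywise. Put

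$$
\operatorname{av}(u)=\frac1N\sum_iu^i,\qquad\|u\|_{(N)}=\big\|\operatorname{av}(u^2)^{1/2}\big\|_4.
$$

Two applications of the Cauchy–Schwarz inequality give

$$
\|\operatorname{av}(uu')\|_2\le\|u\|_{(N)}\|u'\|_{(N)}. \tag{7}
$$

Let $P_t$ be the matrix that replaces each entry by its average over its group at time $t$. It is a function of the walks alone and is an orthogonal projection of rank $R_t$. It has nonnegative entries, preserves $\operatorname{av}$, and does not increase $\|\cdot\|_{(N)}$.

Finally, let $H$ be a deterministic matrix, and let $\zeta$ have independent centered entries bounded by $2$. Expanding the fourth power gives $\mathbf E(H\zeta)_i^4\le48(\sum_lH_{il}^2)^2$. Minkowski's inequality then yields

$$
\mathbf E|H\zeta|^4\le48\|H\|_F^4, \tag{8}
$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm.

### B. Convergence at a Fixed Time

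Write $\mu_t(\varphi)$ for the vector with entries $(\mu_t^i,\varphi)$, and define

$$
d_t=\frac{P_tw_t}{z_t},\qquad\Delta_t(\varphi)^i=\frac{w_t^i\varphi(\tilde x_t^i)}{z_t}-(\mu_{t-1}^i,Q_t\varphi).
$$

The definition of $\mu_t^i$ gives the identity

$$
d_t\,\mu_t(\varphi)=P_t\mu_{t-1}(Q_t\varphi)+P_t\Delta_t(\varphi). \tag{9}
$$

The following lemma bounds the error of one cycle, within the groups and over the whole network.

*Lemma 8:* If $\|\varphi\|_\infty\le1$ and $t\ge1$, then

$$
\|P_t\Delta_t(\varphi)\|_{(N)}\le\frac{C\sqrt\eta}{z_t},\qquad\|\operatorname{av}\Delta_t(\varphi)\|_2\le\frac{C(N^{-1/2}+\varepsilon)}{z_t}.
$$

*Proof:* Let $F=\rho_t\varphi$. Since $\mu_{t-1}^i$ is constant on the groups of time $t-1$, we have $z_t\Delta_t(\varphi)=P_{t-1}\zeta_1+\zeta_2+\zeta_3$, where

$$
\begin{aligned}
\zeta_1^i&=KF(x_{t-1}^i)-(\mu_{t-1}^i,KF),\\
\zeta_2^i&=F(\tilde x_t^i)-\textstyle\sum_lP_{t-1}(i,l)\,KF(x_{t-1}^l),\\
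\zeta_3^i&=\big(w_t^i-\rho_t(\tilde x_t^i)\big)\varphi(\tilde x_t^i).
\end{aligned}
$$

Condition on all the walks and on the draws that precede $x_{t-1}$. Then $P_{t-1}$ and $P_t$ are fixed, and the entries of $\zeta_1$ are independent, centered and bounded by $2$. The same holds for $\zeta_2$ if we also condition on $x_{t-1}$. Since $\|P_tP_{t-1}\|_F^2\le\|P_t\|_F^2=R_t$, (8) and Lemma 7 give

$$
\|P_tP_{t-1}\zeta_1\|_{(N)}+\|P_t\zeta_2\|_{(N)}\le C(\|R_t\|_2/N)^{1/2}\le C\sqrt\eta.
$$

Also $\operatorname{av}(P_{t-1}\zeta_1)=\operatorname{av}\zeta_1$ and $\operatorname{av}\zeta_2$ have $L^2$ norms at most $2N^{-1/2}$.

For $\zeta_3$, condition instead on the walks up to step $k(t-1)$ and on all draws up to and including $\tilde x_t$. These draws do not use later steps, so the next $k$ steps are independent random walks from the current nodes. The entries of $\zeta_3$ are then independent and bounded by $1$. By Lemma 6, their means are at most $C\varepsilon$ in modulus and their fourth moments are at most $C\varepsilon^2$. Hence

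$$
\|P_t\zeta_3\|_{(N)}\le\|\zeta_3\|_{(N)}\le C\sqrt\varepsilon,\qquad\|\operatorname{av}\zeta_3\|_2\le N^{-1/2}+C\varepsilon.\qquad■
$$

We measure the error of the groups by

$$
a_t=\sup\big\{\|\mu_t(\varphi)\|_{(N)}:\ \varphi\text{ is }t\text{-centered},\ \|\varphi\|_\infty\le1\big\}.
$$

Thus $a_0=0$ and $a_t\le1$. The function $Q_t1-1$ is $(t-1)$-centered and bounded by $1/z_t$. Taking $\varphi=1$ in (9) therefore gives

$$
\|d_t-1\|_{(N)}\le(a_{t-1}+C\sqrt\eta)/z_t. \tag{10}
$$

We rewrite (9) as

$$
\mu_t(\varphi)=P_t\mu_{t-1}(Q_t\varphi)+P_t\Delta_t(\varphi)+(1-d_t)\mu_t(\varphi). \tag{11}
$$

If $\varphi$ is $t$-centered and $\varphi_s=Q_{s,t}\varphi$, then $\mu_0(\varphi_0)=0$, and iteration gives

$$
\mu_t(\varphi)=\sum_{s=1}^tP_t\cdots P_{s+1}\big[P_s\Delta_s(\varphi_s)+(1-d_s)\mu_s(\varphi_s)\big]. \tag{12}
$$

The next lemma shows that the errors of the groups enter the output only through products.

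*Lemma 9:* If $t\ge1$ and $\varphi$ is $t$-centered, then

$$
\|(\pi_{t,k}^N,\varphi)\|_2\le C\sum_{s=1}^t\frac{\|\varphi_s\|_\infty}{z_s}\Big[\frac1{\sqrt N}+\varepsilon+(a_{s-1}+\sqrt\eta)\,a_s\Big].
$$

*Proof:* The resampling draws are conditionally independent, so

$$
\|(\pi^N_{t,k},\varphi)-\operatorname{av}\mu_t(\varphi)\|_2\le\|\varphi\|_\infty N^{-1/2}.
$$

Applying $\operatorname{av}$ to (12) removes the matrices and leaves

$$
\operatorname{av}\mu_t(\varphi)=\sum_{s=1}^t\Big[\operatorname{av}\Delta_s(\varphi_s)+\operatorname{av}\big((1-d_s)\mu_s(\varphi_s)\big)\Big].
$$

Bound the first term by Lemma 8, and the second by (7) and (10). ■

This yields our first main result.

*Theorem 10:* Assume (A). For both versions of the MCDPF, every initial placement, all $N,k,t\ge1$ and every bounded Borel $\varphi$,

$$
\big\|(\pi_{t,k}^N,\varphi)-(\pi_t,\varphi)\big\|_2\le C_t\|\varphi\|_\infty\Big(\frac1{\sqrt N}+\omega+\min\Big(1,\frac{\tau_{\rm hit}}k\Big)\Big),
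$$

where $C_t$ depends only on $z_1,\dots,z_t$. Under (L$_{\rm mix}$), $\tau_{\rm hit}$ may be replaced by $\tau_{\rm mix}$, and $C_t$ then depends also on $\rho_0$.

*Proof:* Since $|\mu_t(\varphi)|\le\|\varphi\|_\infty$, (10), (11) and Lemma 8 give $a_t\le2(a_{t-1}+C\sqrt\eta)/z_t$. By induction, $a_s\le C_t\sqrt\eta$ for $s\le t$. Apply Lemma 9 to $\varphi-(\pi_t,\varphi)$, and note that $Q_s$ increases supremum norms by a factor of at most $1/z_s$. ■

The first assertion needs no Feller property, continuity, aperiodicity or uniform lower bound on the likelihood. In particular it covers additive Gaussian measurement noise with a fixed nonsingular covariance at each node.

### C. Convergence Uniformly in Time

In this subsection we assume (M) and (L$_\star$), so that $\rho_t\ge\rho_0$ and $z_t\ge\rho_0$. Constants may depend on $\rho_0,r,\kappa$. The first lemma is standard [3], [4, Chapter 4], and we include its short proof.

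*Lemma 11:* There is $\beta\in(0,1)$, depending only on $\rho_0,r,\kappa$, such that for $s\le t$ and $t$-centered $\varphi$,

$$
Q_{s,t}1\le C,\qquad|Q_{s,t}\varphi|\le C\beta^{t-s}\|\varphi\|_\infty\,Q_{s,t}1.
$$

*Proof:* Put $\kappa'=\kappa\rho_0^{-r}$ and $q_s=Q_{s,t}1$. For $F\ge0$,

$$
\rho_0^rK^rF\le z_{s+1}\cdots z_{s+r}\,Q_{s,s+r}F\le K^rF.
$$

Hence $Q_{s,s+r}F(x)\le\kappa'Q_{s,s+r}F(x')$ for all $x,x'$. This gives $\sup q_s\le\kappa'\inf q_s$ when $t-s\ge r$. When $t-s<r$, the same inequality follows directly from the bounds on the likelihoods. Since $(\pi_s,q_s)=1$, we obtain $q_s\le\kappa'$.

For $s+r\le t$, the Markov kernel $T_sF=Q_{s,s+r}(q_{s+r}F)/q_s$ satisfies $T_s(x,\cdot)\ge\kappa'^{-2}T_s(x',\cdot)$. It therefore contracts oscillations by the factor $1-\kappa'^{-2}$. Consequently $Q_{s,t}\varphi/q_s$ has oscillation at most $2\|\varphi\|_\infty(1-\kappa'^{-2})^{\lfloor(t-s)/r\rfloor}$. This function has mean zero under $q_s\pi_s$, so its modulus obeys the same bound. ■

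The groups discard their total weights at each resampling, so their recursion is nonlinear and Lemma 11 alone does not bound $a_t$. We first show that the error of the groups is a small constant plus a controlled remainder. This lets us absorb the quadratic term in (12).

*Lemma 12:* $\ a:=\sup_ta_t\le C\sqrt\eta$.

*Proof:* Let $\hat d_t=P_t\mu_{t-1}(Q_t1)$, whose entries are at least $\rho_0$. By (9), $d_t=\hat d_t+P_t\Delta_t(1)$, and hence

$$
\mu_t(\varphi)=B_t\,\mu_{t-1}(Q_t\varphi)+\frac{P_t\Delta_t(\varphi)-\mu_t(\varphi)\,P_t\Delta_t(1)}{\hat d_t}, \tag{13}
$$

where $B_t=\operatorname{diag}(\hat d_t)^{-1}P_t$. The random matrix $B_t$ has nonnegative entries, does not depend on $\varphi$, and has operator norm at most $1/\rho_0$. By Lemma 8, the last term of (13) has $\|\cdot\|_{(N)}$ norm at most $C\|\varphi\|_\infty\sqrt\eta$.

Fix an integer $\ell\ge1$, and put $s=\max(t-\ell,0)$ and $H=B_t\cdots B_{s+1}$. Iterating (13) gives

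$$
\mu_t(\varphi)=H\mu_s(Q_{s,t}\varphi)+\Xi(\varphi),\qquad\|\Xi(\varphi)\|_{(N)}\le C(\ell)\|\varphi\|_\infty\sqrt\eta.
$$

Here $C(\ell)$ may depend on $\ell$ but not on $t$. Taking $\varphi=1$ shows that $H\mu_s(Q_{s,t}1)=1-\Xi(1)$.

Now let $\varphi$ be $t$-centered with $\|\varphi\|_\infty\le1$. If $s=0$, then $\mu_s(Q_{s,t}\varphi)=0$. If $s>0$, Lemma 11 and the nonnegativity of $H$ give $|H\mu_s(Q_{s,t}\varphi)|\le C\beta^\ell(1-\Xi(1))$. In both cases, entrywise,

$$
|\mu_t(\varphi)|\le C\beta^\ell+C|\Xi(1)|+|\Xi(\varphi)|.
$$

Multiply by $|1-d_t|$. Using (10) for the first term and $|1-d_t|\le1/\rho_0$ for the others, we obtain

$$
\|(1-d_t)\mu_t(\varphi)\|_{(N)}\le C\beta^\ell a+C(\ell)\sqrt\eta. \tag{14}
$$

This holds for every $t\ge1$, with $C$ independent of $\ell$.

By Lemma 11, $\sum_{s\le t}\|\varphi_s\|_\infty\le C$. Inserting (14) and Lemma 8 into (12) therefore gives $a\le C\beta^\ell a+C(\ell)\sqrt\eta$. Choose $\ell$ so that $C\beta^\ell\le1/2$. Since $a$ is finite, the claim follows. ■

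*Theorem 13:* Assume (A), (M) and (L$_\star$), where $\star\in\{\mathrm{mix},\mathrm{hit}\}$. For both versions of the MCDPF, every initial placement, all $N,k\ge1$ and every bounded Borel $\varphi$,

$$
\sup_{t\ge1}\big\|(\pi_{t,k}^N,\varphi)-(\pi_t,\varphi)\big\|_2\le C\|\varphi\|_\infty\Big(\frac1{\sqrt N}+\omega+\min\Big(1,\frac{\tau_\star}k\Big)\Big).
$$

The constant $C$ depends only on $\rho_0,r,\kappa$.

*Proof:* Apply Lemma 9 to $\varphi-(\pi_t,\varphi)$. By Lemma 12 each bracket is at most $C(N^{-1/2}+\eta)$, and by Lemma 11 the coefficients sum to at most $C\|\varphi\|_\infty$. ■

## V. Lower Bounds

### A. Sharpness on Every Network

Fix $\rho_0,r,\kappa$ and one version of the algorithm. Let $\mathcal E_\star(G,N,k)$ be the supremum of $\|(\pi_{t,k}^N,\varphi)-(\pi_t,\varphi)\|_2$ over all models satisfying (A), (M) and (L$_\star$), all initial placements, all $t\ge1$ and all $\|\varphi\|_\infty\le1$.

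*Theorem 14:* There are $c,C>0$, depending only on $\rho_0,r,\kappa$, with the following property. For every connected graph $G$ with at least three nodes, all $N,k\ge1$, both values of $\star$ and both versions of the MCDPF,

$$
c\le\frac{\mathcal E_\star(G,N,k)}{N^{-1/2}+\omega+\min(1,\tau_\star/k)}\le C.
$$

*Proof:* The upper bound is Theorem 13. For the lower bound we use $t=1$, and abbreviate $\mathcal E=\mathcal E_\star(G,N,k)$.

Take $K(x,\cdot)=\pi_0$ for all $x$. Then (M) holds, and the $\tilde x_1^i$ are independent samples of $\pi_0$, independent of the walks. Let $\pi_0$ have a density, and let $\varphi$ be the indicator of a set of probability $p=1/4$. Put $\theta=\min(1/10,\log(1/\rho_0))$. For $h_0,h_1\in\mathcal H_\star$ define

$$
\rho_{v,t}(x)=\exp\big(-\theta\,\Pi_v\,h_{\varphi(x)}(v)\big).
$$

These functions satisfy (A) and (L$_\star$). Each is the likelihood of an observation in $[0,\frac12]$ under the density equal to $\rho_{v,t}(x)$ on $[0,\frac12]$ and $2-\rho_{v,t}(x)$ on $(\frac12,1]$. Write

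$$
\Gamma(s,\alpha)=\frac{\alpha s}{1-s+\alpha s}.
$$

*Step 1: sampling.* Take $h_0=h_1=0$. Given the walks and $\tilde x_1$, the output $(\pi^N_{1,k},\varphi)$ has mean $N^{-1}\sum_i\varphi(\tilde x_1^i)$. Its variance is therefore at least $p(1-p)/N$, and $\mathcal E\ge cN^{-1/2}$.

*Step 2: resampling in groups.* Take $h_0=0$ and $h_1=1$. The weights are exactly $1$ and $\alpha=e^{-\theta}$, whatever the walks do, and $(\pi_1,\varphi)=\Gamma(p,\alpha)$. Given the walks, a group of size $\ell$ has $(\mu_1^i,\varphi)=\Gamma(\hat p_\ell,\alpha)$, where $\ell\hat p_\ell\sim\mathrm{Bin}(\ell,p)$. Since $\partial_s^2\Gamma\ge2\alpha(1-\alpha)$ on $[0,1]$,

$$
\mathbf E\Gamma(\hat p_\ell,\alpha)-\Gamma(p,\alpha)\ge\alpha(1-\alpha)p(1-p)/\ell.
$$

The group makes up a fraction $\ell/N$ of the output. Summing over groups shows that, for every initial placement,

$$
\mathcal E\ge c\,\mathbf ER_1/N. \tag{15}
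$$

In the global version this is $c\omega$. In the local version, start every particle from $\Pi$. Then

$$
\mathbf ER_1=\sum_v\big(1-(1-\Pi_v)^N\big)\ge(1-e^{-1})N\omega.
$$

Thus $\mathcal E\ge c\omega$ in both versions.

*Step 3: the walk.* Take $h$ and the initial distribution from Lemma 5, and start every particle from that distribution. Let $h_1=h$, and let $h_0$ be the constant $\Pi(h)$. Then $\rho_1$ is constant, so $(\pi_1,\varphi)=p$. After removing a common factor, a particle has weight $1$ if $\varphi=0$, and weight $Y=e^{-\theta Z_k(h)}\le e^{1/10}$ if $\varphi=1$. Put $\alpha=\mathbf E[Y\mid U_k]$ in the local version and $\alpha=\mathbf EY$ in the global version.

In the local version, condition on the final nodes of all the particles. In either version, the pairs of state and weight within a group of size $\ell$ are then independent and identically distributed. Let $W$ be their average weight, $\bar W=1-p+p\alpha\ge3/4$ its mean, and $\chi=(\mu_1^i,\varphi)-\Gamma(p,\alpha)$.

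Both $W\chi$ and $W-\bar W$ are averages of $\ell$ independent centered variables bounded by $2$. We also have $|\chi|\le1$ and

$$
\bar W\chi=W\chi+(\bar W-W)\chi.
$$

Taking conditional $L^2$ norms gives $\|\chi\|_2\le C\ell^{-1/2}$. Taking conditional means then gives $|\mathbf E\chi|\le C/\ell$. We sum over groups, remove the conditioning, and use (15) for the present placement:

$$
\big|\mathbf E(\pi_{1,k}^N,\varphi)-\mathbf E\Gamma(p,\alpha)\big|\le C\,\mathbf ER_1/N\le C\mathcal E. \tag{16}
$$

It remains to bound $\mathbf E\Gamma(p,\alpha)-p$ from below. Let $J(y)=(y-1)-(y-1)^2/3$. Since $p=1/4$,

$$
\Gamma(p,\alpha)-p=p(1-p)\Big[(\alpha-1)-\frac{p(\alpha-1)^2}{1-p+p\alpha}\Big]\ge\frac3{16}J(\alpha).
$$

As $J$ is concave, $\mathbf EJ(\alpha)\ge\mathbf EJ(Y)$. The function $J(e^s)-s$ vanishes at $0$ and has derivative $(e^s-1)(1-\frac23e^s)$. For $s\le1/10$ the second factor is at least $1/4$, and so

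$$
J(e^s)\ge s+\tfrac14(e^s-1-s)\ge s+c\,\psi(s).
$$

Take $s=-\theta Z_k$ and use $\psi(\theta z)\ge\theta^2\psi(z)$. Lemma 5 gives

$$
\mathbf E\Gamma(p,\alpha)-p\ge c\theta^2\min(1,\tau_\star/k).
$$

By (16), $\mathcal E\ge c\min(1,\tau_\star/k)-C\mathcal E$, and hence $\mathcal E\ge c\min(1,\tau_\star/k)$ with a smaller $c$. The three steps together prove the theorem. ■

### B. Comparison With the CPF at Fixed $N$

Lee and West [15, Section VI] raised the question of mean square convergence to the CPF as $k\to\infty$ with $N$ fixed. The answer depends on the version.

*Proposition 15:* Fix $G$ and $N\ge2$, and consider models satisfying (A) and (L$_{\rm hit}$).

1. The global MCDPF and the CPF can be coupled so that their particles agree up to time $t$ with probability at least $1-CNt\rho_0^{-1}\sqrt{\tau_{\rm hit}/k}$, where $C$ is absolute. For bounded $\varphi$, the difference of their estimates thus tends to zero in mean square.
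2. For the local MCDPF there are a model and an initial placement for which the means of the two estimates at $t=1$ differ by a positive amount independent of $k$. No coupling then gives mean square convergence.

*Proof:* For part 1, use the same initial particles. While the systems agree, use the same predictions and couple each resampling draw maximally. At time $s$, the total variation distance between the two resampling distributions is at most $\sum_i|w_s^i-\rho_s(\tilde x_s^i)|/(N\rho_0)$. By Lemma 6 its mean is at most $C\rho_0^{-1}\sqrt{\tau_{\rm hit}/k}$. A union bound over the $Nt$ draws proves the claim.

For part 2, use the model of Step 2 and start the particles from $\Pi$. Put $g_\ell=\mathbf E\Gamma(\hat p_\ell,e^{-\theta})$. If the proportions are computed from one sequence of Bernoulli variables, then $\hat p_N=\mathbf E[\hat p_\ell\mid\hat p_N]$ for $\ell<N$. Strict convexity therefore gives $g_\ell>g_N$. The mean of the CPF estimate is $g_N$, while that of the MCDPF estimate is $\mathbf Eg_{|\mathcal G_1(1)|}$. The distribution of $|\mathcal G_1(1)|$ does not depend on $k$ and gives positive probability to values below $N$. ■

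## VI. Examples

### A. The Square Network

The experiments in [15] use four sensors on a square. This graph is bipartite, so $\delta=0$. Here $\gamma=1$, and the first row of $D$ is $\frac18(5,-1,-3,-1)$. Hence $\tau_{\rm mix}=5/8$ and $\tau_{\rm hit}=5/2$.

The difference between the two rates can be computed exactly. In Step 3 take $h=(1,\frac12,0,\frac12)$ and $k$ even. The walk makes $k/2$ visits to $\{1,3\}$, and each is an independent uniform choice. The logarithm of $Y$ therefore has standard deviation $\theta/\sqrt{8k}$, which is the order that enters the bound of [15]. However, $\mathbf EY=\cosh(\theta/(2k))^{k/2}$. As $N\to\infty$, the error of the global version at $t=1$ tends to

$$
\Gamma\big(\tfrac14,\mathbf EY\big)-\tfrac14=\frac{3\theta^2}{256\,k}+O(k^{-2}).
$$

This does not conflict with the slope $-1/2$ in [15, Fig. 2]. That figure shows the distance between two random filters at fixed $N$, and our bounds absorb such fluctuations in the term $N^{-1/2}$.

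### B. Larger Networks

Table I lists the standard orders of the mixing and hitting times for several regular graphs [22], [23].

**TABLE I.** Orders of the network parameters.

| Network with $m$ nodes | $\tau_{\rm mix}$ | $\tau_{\rm hit}$ |
|---|---|---|
| Complete graph | $1$ | $m$ |
| Regular expander of bounded degree | $\log m$ | $m$ |
| $\sqrt m\times\sqrt m$ torus | $m$ | $m\log m$ |
| Ring | $m^2$ | $m^2$ |

On a regular graph the local version has $\omega=\min(1,m/N)$. By Theorem 14, as $N\to\infty$ its worst-case error is $O(N^{-1/2})$ if and only if

$$
k=\Omega(\tau_\star\sqrt N)\qquad\text{and}\qquad N=\Omega(m^2).
$$

The global version needs only the first condition.

## VII. Conclusion

For positive bounded likelihoods, a fixed network and a fixed time, the RMSE of the MCDPF is $O(N^{-1/2}+k^{-1})$, whether resampling is global or local. Under (M) and a lower bound on the likelihood, the estimate is uniform in time, and Theorem 14 identifies the worst-case error on every connected network with at least three nodes. By Lemma 2 and (4), the coefficient of $1/k$ is at most linear in $1/\gamma$, with an additional factor $1/\Pi_{\min}$ in general and $\log m$ under (L$_{\rm mix}$).

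The lower bounds concern the worst case over models and initial placements, and particular models may do better. The sharp results are for the empirical measure of all the particles. For the estimates held at individual nodes, Lemma 12 gives a root mean square error $O(\sqrt\eta)$, with nodes weighted by their numbers of particles, and we do not claim that this is optimal.
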